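# ERROR PROBABILITIES OF ACCELERATED STOCHASTIC APPROXIMATION FOR A QUANTILE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Kesten [7] proposed to lower the gain of the Robbins-Monro procedure [9] only when two successive corrections have opposite signs. He proved convergence with probability one and suggested that the convergence may be faster. The normal limit theory shows no such advantage: under the conditions of [5] and [4], the limit law is that of a Robbins-Monro procedure with rescaled gains. We ask whether, for a fixed problem and a fixed starting point, counting sign changes achieves something asymptotically that no gains fixed in advance can achieve.

It does, and the difference lies in the probability $P_n(\epsilon)$ that the $n$th approximation errs by more than $\epsilon$. We treat the estimation of a quantile of a continuous, strictly increasing distribution function $F$ from yes-or-no responses. This is the form in which Kesten's rule is used in psychophysics [10].

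For the gains $c/k$, and $F$ with a finite moment of some order $p>1$, Theorem 1 determines $\log P_n(\epsilon)$ up to constant factors. In particular, $P_n(\epsilon)$ is exponentially small in $n$ whenever $F$ has an exponential moment. Theorem 2 concerns all nonincreasing gain sequences with divergent sum. None of them gives Kesten's procedure an exponential rate if $F$ has no exponential moment. None gives the Robbins-Monro procedure an exponential rate unless the tails of $F$ are *doubly* exponential. Thus for normal and logistic response curves Kesten's procedure converges exponentially fast, and no such Robbins-Monro procedure does.

Theorem 3 finds the exponent as $\epsilon\to0$, when $F$ has an exponential moment and a positive derivative at the quantile. For one value of $c$, which depends on this derivative, the exponent is the largest that any consistent sequential procedure can have.

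**2. Statement of the theorem.** Let $F$ be a continuous distribution function, strictly increasing on the whole line. Let $0<\alpha<1$, $F(\theta)=\alpha$ and $\mu=\min(\alpha,1-\alpha)$. The starting point $X_1$ is a constant. At the level $X_n$ we observe a response $y_n\in\{0,1\}$ and put

$$X_{n+1}=X_n-b_n(y_n-\alpha),\qquad P\{y_n=1\mid\mathcal F_n\}=F(X_n), \tag{1}$$

where $\mathcal F_n$ is generated by $y_1,\dots,y_{n-1}$. The $n$th step has length between $\mu b_n$ and $b_n$. Given positive gains $a_1\ge a_2\ge\cdots$, the *Robbins-Monro procedure* uses $b_n=a_n$. *Kesten's procedure* uses $b_n=a_{t(n)}$, where

$$t(1)=1,\quad t(2)=2,\quad t(n+1)=t(n)+\chi_n,\quad \chi_n=|y_n-y_{n-1}|\quad(n\ge2). \tag{2}$$

Write $P_n(\epsilon)=P\{|X_n-\theta|>\epsilon\}$ and

$$\psi(r)=-\log\max\{F(\theta-r),\,1-F(\theta+r)\},\qquad \kappa(L)=\inf_{1\le r\le L}\frac{\psi(r)}{r}. \tag{3}$$

The function $\psi$ is positive and increasing, and $\kappa(L)\le\psi(1)$. We have $\kappa(\infty)>0$ if and only if $F$ satisfies Cramér's condition

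$$\int e^{s|x|}\,dF(x)<\infty\quad\text{for some }s>0. \tag{4}$$

**Theorem 1.** *Consider Kesten's procedure with $a_k=c/k$, $c>0$, and suppose that $\int|x|^p\,dF(x)<\infty$ for some $p>1$. For every $\epsilon>0$ there are positive constants $C_1,C_2$ such that, for all large $n$,*

$$C_1\,n\,\kappa(\sqrt n)\le-\log P_n(\epsilon)\le C_2\,n\,\kappa(\sqrt n). \tag{5}$$

*If (4) holds, there are positive constants $C_3,C_4$, independent of $X_1$, such that for all $n$*

$$P_n(\epsilon)\le C_3\exp\{C_3|X_1-\theta|-C_4n\}. \tag{6}$$

Thus $-\log P_n(\epsilon)$ has order $n$ under (4). It has order $n^{(1+\beta)/2}$ if $\psi(r)$ has order $r^\beta$ with $0<\beta<1$, and order $\sqrt n\log n$ if $\psi(r)\sim\beta\log r$ with $\beta>1$.

The ratio $\psi(r)/r$ has a simple meaning. At distance $r$ from $\theta$, a wrong response has probability at most $e^{-\psi(r)}$. It advances the counter, and so delays the return to $\theta$ by a number of steps of order $r$. The proof turns this into an exponential supermartingale, in the manner of Hajek's drift method [6], built on the product of the counter and the distance.

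From now on $\theta=0$, and $C$ denotes constants which may change from line to line. A step is *outward* if $X_n(y_n-\alpha)<0$. Its conditional probability is at most $e^{-\psi(|X_n|)}$. Lemmas 1–3 assume the hypotheses of Theorem 1.

**Lemma 1.** *Let $T_k=\min\{n:t(n)=k\}$. For every $k\ge2$ and $s>0$ there is a $C$, independent of $X_1$, with $Ee^{sT_k}\le Ce^{C|X_1|}$.*

PROOF. We have $T_2=2$. Assume the assertion for $k$ and all $s$. From time $T_k$ on, as long as the previous response is repeated, the process moves in one direction by steps of length at least $\mu a_k$. Choose $r$ with $\psi(r)\ge s+1$, and let $j_0=\lceil(|X_{T_k}|+r)/(\mu a_k)\rceil$. After $j_0$ repetitions, each further repetition is an outward step from distance at least $r$. Hence

$$P\{T_{k+1}-T_k>j_0+j\mid\mathcal F_{T_k}\}\le e^{-(s+1)j}.$$

Since $|X_{T_k}|\le|X_1|+cT_k$, this gives $Ee^{sT_{k+1}}\le Ce^{C|X_1|}Ee^{CT_k}$, which completes the induction.

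The moment condition implies

$$re^{-\psi(r)/p}\to0\qquad(r\to\infty). \tag{7}$$

Choose $R\ge\max(1,c,\epsilon)$ so that $re^{-\psi(r)/p}\le c\mu/16$ for $r\ge R$. Choose $q\ge2$ so that $qc|F(x)-\alpha|\ge2R$ for $|x|\ge\epsilon/2$. Let $V$ be the even function with $V(0)=0$ and

$$V'(x)=\min\left\{1,\left(\frac{(x-\epsilon/2)_+}{R-\epsilon/2}\right)^{q-1}\right\}\qquad(x\ge0).$$

Then $V$ vanishes on $[-\epsilon/2,\epsilon/2]$, $0\le V(x)\le|x|$, and $V'$ is bounded and Lipschitz. For $|x|\le R$ we have $qV(x)\le R|V'(x)|$, and therefore

$$2V(x)\le cV'(x)(F(x)-\alpha)\qquad(|x|\le R). \tag{8}$$

Put $v=V(\epsilon)>0$. Let $\omega(x,y)=1$ if $x(y-\alpha)<0$, and $\omega(x,y)=0$ otherwise. For $n\ge2$ define

$$N_n=t(n)+\omega(X_n,y_{n-1}),\qquad W_n=N_nV(X_n)-v\,t(n).$$

The term $\omega$ charges to an outward step, in advance, the sign change that will end the outward movement.

**Lemma 2.** *There are $k_0\ge2$, $\eta>0$ and $\lambda_0>0$, independent of $X_1$, with the following property. For $1\le L\le\infty$ and $\lambda=\lambda_0\kappa(L)$,*

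$$E\big(e^{\lambda(W_{n+1}-W_n)}\mid\mathcal F_n\big)\le e^{-\lambda\eta}\quad\text{whenever } t(n)\ge k_0 \text{ and } |X_n|\le L .$$

PROOF. Write $x=X_n$, $\omega=\omega(x,y_n)$, $\omega'=\omega(x,y_{n-1})$ and

$$D=-cV'(x)(y_n-\alpha)+2\omega V(x)-v\chi_n .$$

We first show that, if $b_n\le\epsilon/2$,

$$W_{n+1}-W_n\le D+C/t(n). \tag{9}$$

If $X_nX_{n+1}\le0$, then $V$ and $V'$ vanish at both points, and $W_{n+1}-W_n=D$. Otherwise $N_{n+1}-N_n=|\omega-\omega'|+\omega-\omega'\le2\omega$, so that

$$W_{n+1}-W_n\le N_n\big(V(X_{n+1})-V(x)\big)+2\omega V(X_{n+1})-v\chi_n .$$

Now (9) follows from $V(X_{n+1})-V(x)=-b_nV'(x)(y_n-\alpha)+O(b_n^2)$ and $N_nb_n=c+O(1/t(n))$.

Since $\lambda\le\lambda_0\psi(1)$, we can make $\lambda$ uniformly small by the choice of $\lambda_0$. There are two cases.

(a) $|x|\le R$. Then $|D|\le c+2R+v$. Each response has probability at least $\zeta=\min\{F(-R),1-F(R)\}$, so $E(\chi_n\mid\mathcal F_n)\ge\zeta$. By (8), $E(D\mid\mathcal F_n)\le-v\zeta$. For small $\lambda_0$ we obtain

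$$E(e^{\lambda D}\mid\mathcal F_n)\le1-\lambda v\zeta/2 .$$

(b) $R<|x|\le L$. An outward step gives $D\le c+2|x|\le3|x|$, and the other step gives $D\le-c\mu$. Hence

$$E(e^{\lambda D}\mid\mathcal F_n)\le e^{-\lambda c\mu}+e^{-\psi(|x|)}\big(e^{3\lambda|x|}-e^{-\lambda c\mu}\big)\le e^{-\lambda c\mu}+4\lambda|x|e^{3\lambda|x|-\psi(|x|)} .$$

If $3\lambda_0\le1-1/p$, then $3\lambda|x|\le(1-1/p)\psi(|x|)$ by (3). The last term is then at most $\lambda c\mu/4$, by the choice of $R$. If also $\lambda c\mu\le1$, the whole expression is at most $1-\lambda c\mu/4$.

Take $2\eta=\min(v\zeta/2,\,c\mu/4)$. Then take $k_0$ so large that $c/k_0\le\epsilon/2$ and the remainder in (9) is at most $\eta$. This proves the lemma.

**Lemma 3.** *For all large $n$,*

$$P\Big\{\max_{j\le n}|X_j|>2\sqrt n\Big\}\le\exp\Big\{-\frac{p-1}{2pc}\sqrt n\,\psi(\sqrt n)\Big\}.$$

PROOF. Steps have length at most $c$. For large $n$ the event therefore requires at least $m=\lceil\sqrt n/(2c)\rceil$ outward steps from points at distance greater than $\sqrt n$. Its probability is at most

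$$\binom nm e^{-m\psi(\sqrt n)}\le\big(2ec\sqrt n\,e^{-\psi(\sqrt n)}\big)^m .$$

By (7), this is eventually at most $e^{-(1-1/p)m\psi(\sqrt n)}$, which proves the lemma.

To bound $P_n(\epsilon)$ from below we prescribe responses. For $r>0$, say that the process is *steered to $r$* while $y_j=0$ if $X_j\le r$, and $y_j=1$ if $X_j>r$. Steering to $-r$ is defined symmetrically. The following two facts hold for either procedure and any nonincreasing gains.

(i) Each prescribed response has conditional probability at least $\mu(1-F(r))$. If $r\ge1$ and we steer to the one of $\pm r$ that has the larger tail, the probability is at least $e^{-A_0\psi(r)}$, where $A_0=1+\log(1/\mu)/\psi(1)$.

(ii) Once the process is in $[r-a_1,\infty)$, it stays there as long as it is steered to $r$.

Put $r_0=2(a_1+\epsilon)+1$. The next lemma needs no moment condition.

**Lemma 4.** *Consider Kesten's procedure with nonincreasing gains $a_k\le A/k$. There is a $C$ such that, for all large $n$ and all $r_0\le r\le\sqrt n$,*

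$$-\log P_n(\epsilon)\le Cn\psi(r)/r .$$

PROOF. By symmetry assume that the larger tail is at $+r$, and consider the path steered to $r$ from time 1. Divide its responses into maximal runs of equal values, and let $j_i$ be the last index of the $i$th run. By (2), the first step of this run has gain $a_i$, and its other steps have gain $a_{i+1}$. Each run ends by crossing the level $r$. Therefore

$$j_1\le1+\frac{r+|X_1|}{\mu a_2},\qquad j_{i+1}-j_i\le1+\frac{a_i}{\mu a_{i+2}} .$$

Let $b=r/(2n)$, and let $k$ be the least integer $\ge3$ with $a_k\le b$. Then $k\le3+A/b$, and $t(m)=k$ for $m=j_{k-2}+2$. For $1\le i\le k-3$ we have $a_{i+2}>b$, so that $a_i/a_{i+2}\le1+(a_i-a_{i+2})/b$. Summing over $i$ and using $r\le\sqrt n$, we find

$$m\le j_1+2+k\Big(1+\frac1\mu\Big)+\frac{2a_1}{\mu b}\le C\,\frac nr .$$

Steer until time $\min(m,n)$, which exceeds $j_1$ for large $n$. By (i) this has probability at least $e^{-A_0m\psi(r)}$, and by (ii) the process is then in $[r-a_1,\infty)$. Whatever the remaining responses are, they move it by at most $nb=r/2$. Hence $X_n\ge r/2-a_1>\epsilon$, and the lemma follows.

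PROOF OF THEOREM 1. Let $T=T_{k_0}$ and $\lambda=\lambda_0\kappa(L)$. By Lemma 2, the sequence $\exp\{\lambda(W_j+\eta j)\}$, started at $T$ and stopped when $|X_j|>L$, is a supermartingale. We have $W_T\le(k_0+1)(|X_1|+cT)$ and $\lambda\le\lambda_0\psi(1)$. By Lemma 1, the initial expectation is therefore at most $Ce^{C|X_1|}$, uniformly in $L$.

If $|X_n|>\epsilon$, then $W_n\ge t(n)(V(X_n)-v)\ge0$. Apply Markov's inequality to the supermartingale, and use Lemma 1 once more for $P\{T>n\}$. This gives

$$P_n(\epsilon)\le Ce^{C|X_1|}\big(e^{-n}+e^{-\lambda_0\eta\kappa(L)n}\big)+P\Big\{\max_{j\le n}|X_j|>L\Big\}. \tag{10}$$

Under (4), the choice $L=\infty$ gives (6). In general take $L=2\sqrt n$. Since $\psi$ increases,

$$\kappa(2\sqrt n)\ge\tfrac12\kappa(\sqrt n),\qquad \sqrt n\,\psi(\sqrt n)\ge n\kappa(\sqrt n)\ge\psi(1)\sqrt n .$$

So (10) and Lemma 3 give the first inequality in (5).

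For the second, let $r$ attain the infimum $\kappa(\sqrt n)$. If $r\ge r_0$, apply Lemma 4 at $r$. Otherwise $\kappa(\sqrt n)\ge\psi(1)/r_0$, and we apply it at $r_0$. This proves the theorem.

EXAMPLE. The moment condition cannot simply be omitted. Suppose that $1-F(x)\sim x^{-\beta}$ with $0<\beta<1$. Let $a_k=c/k$ and $r=(K\log n)^{1/(1-\beta)}$. With probability at least $e^{-Cr\log r}$, an initial run of zeros carries the process into $(2r,2r+c]$ within $O(r)$ steps.

While the process is in $[r,3r]$, each step changes sign with conditional probability at least $w=1-F(3r)$. The expected number of steps taken with any one gain before it leaves this interval is thus at most $1/w$. Hence the expected distance travelled before it leaves, and before time $n$, is at most

$$c(1+\log n)/w\le Cr/K .$$

For large $K$, Markov's inequality shows that the process stays in $[r,3r]$ until time $n$ with conditional probability at least $\frac12$. Therefore

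$$-\log P_n(\epsilon)=O\big((\log n)^{1/(1-\beta)}\log\log n\big),$$

which violates (5).

**3. Applications.**

*Comparison with the Robbins-Monro procedure.*

**Theorem 2.** *Let $\{a_n\}$ be any nonincreasing positive sequence with $\sum a_n=\infty$, and let $\epsilon>0$. Then*

$$\limsup_{n\to\infty}\frac1n\log P_n(\epsilon)=0 \tag{11}$$

*in each of the following cases:*

(a) *the procedure is that of Robbins and Monro, and $\liminf_{r\to\infty}r^{-1}\log\psi(r)=0$;*

(b) *the procedure is that of Kesten, and (4) fails.*

PROOF. Suppose first that $na_n$ is unbounded. Put $r=a_1+\epsilon+1$ and $m=\lceil r/(\mu a_n)\rceil$, so that $m/n\to0$ along a subsequence. From time $n-m$ on, steer to $r$ if $X_{n-m}\ge0$, and to $-r$ otherwise. In either procedure $b_j\ge a_n$ for $j\le n$. By (ii), therefore, $|X_n|\ge r-a_1>\epsilon$. By (i), $P_n(\epsilon)\ge e^{-Cm}$, which proves (11).

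Now suppose that $a_n\le A/n$. In case (b), Lemma 4 gives (11), because $\inf_{r\ge r_0}\psi(r)/r=0$.

In case (a), fix $r\ge r_0$ and assume by symmetry that the larger tail is at $+r$. Steer to $r$ until time $m=\lceil ne^{-r/(2A)}\rceil+1$. Since $\sum a_n=\infty$, we have $X_m\ge r-a_1$ for large $n$. The remaining steps have total length at most $A\log(n/(m-1))\le r/2$, so $X_n>\epsilon$. Thus

$$\limsup_{n\to\infty}\Big(-\frac1n\log P_n(\epsilon)\Big)\le A_0\psi(r)e^{-r/(2A)} .$$

The infimum of the right side over $r\ge r_0$ is zero. This proves the theorem.

By Theorems 1 and 2, condition (4) is necessary and sufficient for Kesten's procedure to converge exponentially fast with some gain sequence of this kind. The Robbins-Monro procedure needs tails below $\exp(-e^{sr})$ for some $s>0$ and all large $r$.

For the usual gains $c/n$ the contrast is considerable. Suppose that the first $m$ responses in the Robbins-Monro procedure are zeros. Whatever follows,

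$$X_n\ge c\log m-c(1-\alpha)\log n-O(1),$$

so that $m=Cn^{1-\alpha}$ forces $X_n>\epsilon$. Using also the symmetric argument, we get $-\log P_n(\epsilon)=O(n^\mu\log^2n)$ for normal or logistic $F$, where $\mu\le\frac12$. For Kesten's procedure the order is $n$.

Large deviations of the Robbins-Monro process were studied by Woodroofe [11] and by Komlós and Révész [8]. To our knowledge, the failure of the exponential rate for bounded regression functions and gains of order $1/n$ goes back to [8]. The exponential bounds of [2] are for strongly convex problems, which excludes a bounded regression function such as $F$. Tail bounds for the averaged quantile recursion are given in [3]. Theorem 2 concerns the iterates of (1) themselves, without averaging or truncation to a known interval. We know of no earlier large deviation result for Kesten's procedure.

*Efficiency in the sense of Bahadur.* Put $\sigma^2=\alpha(1-\alpha)$.

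**Theorem 3.** *Consider Kesten's procedure with $a_k=c/k$. Suppose that (4) holds and that $F$ has a derivative $f>0$ at $\theta$. Let*

$$h=\frac{cf}{2\sigma^2},\qquad I=\frac{f^2}{2\sigma^2}\cdot\frac{(2h-1)_+}{h^2}.$$

*Then*

$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{-\log P_n(\epsilon)}{n\epsilon^2}=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{-\log P_n(\epsilon)}{n\epsilon^2}=I. \tag{12}$$

For given $\delta>0$ and $m\le j$, let $G_j\in\mathcal F_j$ be the event that $|X_i|\le\delta$ and $|t(i)/i-2\sigma^2|\le\delta$ for all $m\le i\le j$.

**Lemma 5.** *For every $\delta>0$ there are $C$ and $\eta_1>0$ such that $P(G_j^c)\le Ce^{-\eta_1m}$ for all $m\le j$.*

PROOF. Fix $0<\delta'<1$. Outside an event whose probability is exponentially small in $i$, the following statements hold.

By (6), $|X_i|\le\delta$, and $|F(X_l)-\alpha|\le\delta'$ for all $l\ge\delta'i$. Hence $\sum_{l<i}|F(X_l)-\alpha|\le2\delta'i$. By the Azuma-Hoeffding inequality, the sums of $y_l-F(X_l)$ and of $y_{l-1}(y_l-F(X_l))$ over $2\le l<i$ are at most $\delta'i$ in absolute value. It follows that

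$$\sum_{2\le l<i}y_l=\alpha i+O(\delta'i+1),\qquad \sum_{2\le l<i}y_{l-1}y_l=\alpha^2i+O(\delta'i+1),$$

with absolute implied constants. Since $\chi_l=y_l+y_{l-1}-2y_{l-1}y_l$, we obtain $t(i)=2\sigma^2i+O(\delta'i+1)$. Take $\delta'$ small and sum the exceptional probabilities over $i\ge m$. This proves the lemma.

PROOF OF THEOREM 3. Put $g(x)=(F(x)-\alpha)/x$ and $g(0)=f$. Fix $\gamma>1$. Choose $\delta$ so small that on $G_j$ the ratios

$$\frac{b_j}{h/(fj)},\qquad\frac{b_jg(X_j)}{h/j},\qquad\frac{w(1-w)}{\sigma^2}\quad\text{for }|w-F(X_j)|\le\delta$$

all lie in $[1/\gamma,\gamma]$. Below, $o(1)$ and $\sim$ refer to $n\to\infty$ with the other parameters fixed.

(a) *The lower limit is at least $I$.* We may assume $h>\frac12$, and take $\gamma$ so close to 1 that $h'=h/\gamma>\frac12$. Let $m=\lceil I\epsilon^2n/\eta_1\rceil$, so that $P(G_n^c)\le Ce^{-I\epsilon^2n}$. Define

$$\lambda_n=2I\epsilon n,\qquad \lambda_j=(1-h'/j)\lambda_{j+1}\quad(m\le j<n).$$

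Then $\lambda_j\sim\lambda_n(j/n)^{h'}$ uniformly in $j$. On $G_j$, for large $n$, we have $\lambda_{j+1}b_j\le C\max(\epsilon,\epsilon^{2h'-1})$, with $C$ independent of $\epsilon$. We take $\epsilon$ so small that $e^z\le1+z+\gamma z^2/2$ whenever $|z|$ is below this bound.

With $\xi_j=y_j-F(X_j)$, the recursion reads

$$X_{j+1}=(1-b_jg(X_j))X_j-b_j\xi_j .$$

On $G_j$ we have $0\le1-b_jg(X_j)\le1-h'/j$ for large $n$, and $E(\xi_j^2\mid\mathcal F_j)\le\gamma\sigma^2$. Hence on $G_j$

$$E\big(\cosh\lambda_{j+1}X_{j+1}\mid\mathcal F_j\big)\le\cosh(\lambda_jX_j)\exp\Big\{\frac{\gamma^4\sigma^2h^2\lambda_{j+1}^2}{2f^2j^2}\Big\}.$$

Iterate this, using $G_{j+1}\subset G_j$, $|X_m|\le\delta$ and $\sum_j\lambda_{j+1}^2/j^2\le(1+o(1))\lambda_n^2/(n(2h'-1))$. The result is

$$\log E\big(\cosh\lambda_nX_n;\,G_n\big)\le n\epsilon^2\Big[C\epsilon^{2h'-1}+\gamma^4I\,\frac{2h-1}{2h'-1}+o(1)\Big],$$

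where the first term comes from $\delta\lambda_m$. Since $\cosh\lambda_n\epsilon\ge\frac12e^{2I\epsilon^2n}$, Markov's inequality shows that

$$\liminf_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{-\log P_n(\epsilon)}{n\epsilon^2}\ge\min\Big\{I,\ 2I-\gamma^4I\,\frac{2h-1}{2h'-1}\Big\}.$$

The right side tends to $I$ as $\gamma\downarrow1$.

(b) *The upper limit is at most $I$.* We use two standard facts about relative entropy. If $Q$ has relative entropy $H$ with respect to $P$, then for every event $B$

$$Q(B)\log\frac1{P(B)}\le H+\log2. \tag{13}$$

Also, by Taylor's formula, the relative entropy of two Bernoulli laws whose parameters differ by $u$ is at most $u^2/(2\min w(1-w))$, the minimum being taken between the two parameters.

Fix $0<\rho<1$, and put

$$m=\lceil\rho n\rceil,\quad J(s)=\int_\rho^1x^{s-2}dx,\quad u=\frac{\gamma^2f\epsilon}{hJ(h+\gamma h)},\quad u_j=u\Big(\frac jn\Big)^{h-1}.$$

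Take $\epsilon$ so small that $u_j\le\delta$ for $m\le j<n$. Define a law $Q$ of $y_1,\dots,y_{n-1}$ by replacing the response probability $F(X_j)$ with $F(X_j)-u_j$ whenever $j\ge m$ and $G_j$ holds. Then

$$H\le(1+o(1))\,\frac{\gamma nu^2J(2h)}{2\sigma^2}. \tag{14}$$

By (13) and Lemma 5, $\limsup_nQ(G_n^c)\le C\epsilon^2$, with $C$ independent of $\epsilon$.

Let $\xi_j'=y_j-Q\{y_j=1\mid\mathcal F_j\}$ and $\Phi_j=\prod_{i=j}^{n-1}(1-b_ig(X_i))$. On $G_n$,

$$X_n=\Phi_mX_m+\sum_{j=m}^{n-1}\Phi_{j+1}b_ju_j-\sum_{j=m}^{n-1}\Phi_{j+1}b_j\xi_j',$$

and for large $n$ the $\Phi_j$ lie in $[0,1]$ and increase with $j$.

The variable $X_m$ has the same law under $P$ and $Q$, so it tends to zero in probability. By partial summation, the last sum is bounded in absolute value by $2\max_i|\sum_{j=m}^i1_{G_j}b_j\xi_j'|$. This is twice the maximum of a $Q$-martingale with variance $O(1/m)$, so it also tends to zero in probability. Finally $\Phi_{j+1}\ge(1-o(1))(j/n)^{\gamma h}$ on $G_n$. The middle sum is therefore at least

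$$(1-o(1))\,\frac{uh}{\gamma f}J(h+\gamma h)=(1-o(1))\gamma\epsilon .$$

Consequently $\liminf_nQ\{X_n>\epsilon\}\ge1-C\epsilon^2$. Applying (13) and (14) to this event, we get

$$\limsup_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{-\log P_n(\epsilon)}{n\epsilon^2}\le\frac{\gamma^5f^2J(2h)}{2\sigma^2h^2J(h+\gamma h)^2}.$$

Let $\gamma\downarrow1$ and then $\rho\downarrow0$. Since $1/J(2h)\to(2h-1)_+$, the right side tends to $I$. This proves the theorem.

REMARK. The constant $I$ is largest for $h=1$, that is, for $c=2\sigma^2/f$. It then equals $f^2/(2\sigma^2)$, which is also the corresponding constant for the sample quantile of $n$ fully observed variables with distribution $F$.

Bahadur's argument [1] shows that no procedure does better. Let $\hat\theta_n$ be any estimate based on $n$ responses at sequentially chosen levels. Assume that it is consistent for every continuous, strictly increasing response curve satisfying (4). For small $\epsilon'>\epsilon$ put $d=F(\epsilon')-\alpha$. Let $\phi$ be the continuous function which is the identity outside $[\alpha-\sqrt d,\alpha+\sqrt d]$, has $\phi(\alpha+d)=\alpha$, and is linear on the two remaining intervals.

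The curve $\phi\circ F$ satisfies (4) and has its $\alpha$-quantile at $\epsilon'$. It differs from $F$ by at most $d$, and only where both curves are within $\sqrt d$ of $\alpha$. So at every level the relative entropy of one response is at most $(1+O(\sqrt d))\,d^2/(2\sigma^2)$. Apply (13) to the event $\{\hat\theta_n>\epsilon\}$, whose probability under $\phi\circ F$ tends to 1, and let $\epsilon'\downarrow\epsilon$. This gives

$$\limsup_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{-\log P\{|\hat\theta_n-\theta|>\epsilon\}}{n\epsilon^2}\le\frac{f^2}{2\sigma^2}.$$

For normal and logistic response curves, therefore, Kesten's procedure with $c=2\sigma^2/f$ has Bahadur efficiency one. By Theorem 2, every Robbins-Monro procedure with nonincreasing gains of divergent sum has Bahadur efficiency zero, the exponent being measured by the lower limit in (12).

## REFERENCES

[1] R. R. Bahadur, "On the asymptotic efficiency of tests and estimates," *Sankhyā*, Vol. 22 (1960), pp. 229–252.

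[2] D. Bajović, D. Jakovetić and S. Kar, "Large deviations rates for stochastic gradient descent with strongly convex functions," arXiv:2211.00969.

[3] L. Chen, G. Keilbar and W. B. Wu, "Recursive quantile estimation: non-asymptotic confidence bounds," *J. Mach. Learn. Res.*, Vol. 24 (2023).

[4] P. Cruz, "Almost sure convergence and asymptotical normality of a generalization of Kesten's stochastic approximation algorithm for multidimensional case," arXiv:1105.5231.

[5] B. Delyon and A. Juditsky, "Accelerated stochastic approximation," *SIAM J. Optim.*, Vol. 3 (1993), pp. 868–881.

[6] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Prob.*, Vol. 14 (1982), pp. 502–525.

[7] H. Kesten, "Accelerated stochastic approximation," *Ann. Math. Stat.*, Vol. 29 (1958), pp. 41–59.

[8] J. Komlós and P. Révész, "On the rate of convergence of the Robbins-Monro method," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, Vol. 25 (1972), pp. 39–47.

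[9] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Stat.*, Vol. 22 (1951), pp. 400–407.

[10] B. Treutwein, "Adaptive psychophysical procedures," *Vision Research*, Vol. 35 (1995), pp. 2503–2522.

[11] M. Woodroofe, "Normal approximation and large deviations for the Robbins-Monro process," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, Vol. 21 (1972), pp. 329–338.
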